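\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amsthm,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\idn{\mathbbm{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{Thresholds for concentration of measure on quantum states\\
with several fixed expectation values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix the expectation values of at most $k$ observables, commuting or not, on the first factor of an $n$-dimensional quantum system $A\otimes B$, and draw a compatible pure state at random. Let $\rho$ be the compatible density matrix of largest determinant. We determine when $1$-Lipschitz functions always have tails $\exp(-t^2/\|\rho\|)$, up to a prefactor that is polynomial in $n$ for fixed $k$. If the values are prescribed to inverse polynomial accuracy, this holds if and only if $k\le |B|^2+2|B|$. If the Haar measure is conditioned on exact regular values, it holds if and only if $k\le 2|B|$. Without an environment, the limits are thus three and two observables. For the Hausdorff measure, which M\"uller, Gross and Eisert studied for $k=1$, the bound holds at regular values once $|B|\ge2\lfloor\sqrt k\rfloor$, with a prefactor that is also polynomial in the condition number of $\rho$. This size of $B$ is optimal up to one qubit. Within these ranges, and for sufficiently mixed $\rho$, typical states agree with $\rho$ on small subsystems.
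\end{abstract}

\maketitle

\section{Introduction}

A random unit vector in high dimension is very predictable. By L\'evy's Lemma, any Lipschitz function of it stays near a fixed value, except with exponentially small probability~\cite{MS}. M\"uller, Gross and Eisert~\cite{MGE} asked whether this survives when the vector is a quantum state with one known expectation value. They showed that it does, under conditions on the spectrum.

This paper determines how many expectation values can be fixed before the phenomenon breaks down.

To be specific, let $H_1,\dots,H_k$ be observables on a system $A$, and let $B$ be an environment on which they act trivially. We allow $|B|=1$. Put $n=|A||B|\geq2$ and $h(\psi)=(\langle\psi|H_j\otimes\idn|\psi\rangle)_{j=1}^k$. For $D\subset\R^k$, we study
\[
 M_D:=\{\psi\in A\otimes B \;:\; \|\psi\|=1,\ h(\psi)\in D\},
\]
and we write $M_E$ if $D=\{E\}$. No assumption is made on spectra or commutators. It turns out that there are two exact thresholds: $|B|^2+2|B|$ constraints at finite accuracy, and $2|B|$ constraints at infinite accuracy.

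There are two reasons to ask the question.

\subsection{Motivation 1: Random states with prescribed properties}

Many existence proofs in quantum information theory combine L\'evy's Lemma with a union bound~\cite{HLW}. One aim of Ref.~\cite{MGE} was to make this method available for states that must also obey a constraint. Natural constraints, however, seldom consist of a single number. A spin polarization takes three non-commuting observables, and a family of overlapping marginals takes many more. The resulting sets are intersections of quadrics, and they can be empty or disconnected. Our theorems say how large an ancilla guarantees that the method still works.

\subsection{Motivation 2: Ensembles with several macroscopic variables}

Concentration explains why a single pure state can reproduce the predictions of an ensemble~\cite{PSW,GLTZ}. If a macrostate is a list of expectation values, one would like to know whether this list determines the typical behavior, and which density matrix describes it. Below the thresholds, the description is given by maximizing the determinant. Just above them, two macroscopically different phases can coexist, even if the maximizer is essentially the maximally mixed state.

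\section{Main Results and Overview}

We extend $h$ linearly to density matrices on $A\otimes B$ and denote its range on them by $W$. Let $\sigma$ be the uniform probability measure on the unit sphere. Call $E$ \emph{regular} if $M_E\neq\emptyset$ and the restriction of $h$ to the sphere has rank $k$ at every point of $M_E$. Regular values lie in the interior of $W$. In the ranges of Theorems~\ref{ThmExact} and~\ref{ThmHaus}, almost every point of $W$ is regular, by Sard's theorem and Lemma~\ref{LemRank} below.

There are three natural ways to draw a constrained state.
\begin{itemize}
\item The \emph{window measure} is $\sigma$ conditioned on $M_D$, for a closed convex set $D$ with non-empty interior.
\item The \emph{shell measure} on $M_E$, for regular $E$, is the limit of the window measures for $D=E+[-\eta,\eta]^k$ as $\eta\to0$. It is proportional to $\delta(h-E)\,d\sigma$.
\item The \emph{Hausdorff measure} on $M_E$, for regular $E$, is the normalized Riemannian volume. This is the measure used in Ref.~\cite{MGE}.
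\end{itemize}
In each case, let
\[
 \rho:=\arg\max\{\det X\;:\;X\ge0,\ \Tr X=1,\ h(X)\in D\},
 \qquad N:=\{\psi\;:\;\langle\psi|\rho^{-1}|\psi\rangle\le n\}.
\]
Under our hypotheses some admissible $X$ is positive definite, so $\rho$ is unique and invertible. For $f:\C^n\to\R$, let $\bar f$ be the median of $f$ on the solid ellipsoid $N$. We say that a measure \emph{concentrates with prefactor $a$} if
\begin{equation}
 \Prob\{|f(\psi)-\bar f|>t\}\le a\,e^{-t^2/\|\rho\|}
 \label{eqLevy}
\end{equation}
for all $t>0$ and all $1$-Lipschitz $f$. Here $\|\rho\|$ is the largest eigenvalue. A function defined only on $M_D$ may first be extended to $\C^n$ with the same Lipschitz constant.

\begin{theorem}[Finite accuracy]
\label{ThmWindow}
There is a number $p=p(k)$, bounded by a polynomial in $k$, with the following property. Suppose that
\[
 k\le|B|^2+2|B|,
\]
that $n\ge p$, and that $\|H_j\|\le1$ for all $j$. Let $D$ be a closed convex set containing $E+[-\eta,\eta]^k$ for some $E\in W$ and $0<\eta\le1$. Then the window measure concentrates with prefactor $(n/\eta)^p$. Moreover,
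\begin{equation}
 (\eta/n)^p\det(n\rho)\le\sigma(M_D)\le\det(n\rho).
 \label{eqVolume}
\end{equation}
\end{theorem}

The prefactor diverges as $\eta\to0$. With fewer constraints, the limiting measure still concentrates.

\begin{theorem}[Infinite accuracy]
\label{ThmExact}
If $k\le2|B|$ and $E$ is regular, then the shell measure on $M_E$ concentrates with prefactor $(Cn)^{4k+1}$, where $C$ is a universal constant.
\end{theorem}

The Hausdorff measure lives on the same manifold, but it tolerates quadratically many constraints. As in Ref.~\cite{MGE}, its prefactor involves the spread of the spectrum of $\rho$.

\begin{theorem}[Hausdorff measure]
\label{ThmHaus}
Let $E$ be regular and $\kappa:=\|\rho\|\,\|\rho^{-1}\|$. If $|B|\ge2\lfloor\sqrt k\rfloor$ or $k\le2|B|$, then the Hausdorff measure on $M_E$ concentrates with prefactor $C(k)\,n^{2k}\kappa^{(k+1)/2}$, where $C(k)$ depends only on $k$.
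\end{theorem}

Theorems~\ref{ThmWindow} and~\ref{ThmExact} become false if a single further constraint is allowed.

\begin{theorem}[Sharpness]
\label{ThmSharp}
Fix $|B|\ge1$ and one of the following settings:
\begin{itemize}
\item[(a)] $k=(|B|+1)^2$, with any of the three measures, the window being $E+[-\frac1{4n},\frac1{4n}]^k$;
\item[(b)] $k=2|B|+1$, with the shell measure.
\end{itemize}
For arbitrarily large $|A|$, there are observables $H_1,\dots,H_k,O$ of norm at most one and a regular value $E$ with the following properties. All eigenvalues of $n\rho$ lie in $[\frac12,2]$, and $\langle\psi|O|\psi\rangle$ falls with probability at least $\frac13$ into each of two intervals at distance $0.3$. In particular, (\ref{eqLevy}) requires a prefactor exponential in $n$.
\end{theorem}

Part (a) also shows that Theorem~\ref{ThmHaus} cannot hold for all systems of at most $k$ constraints unless $|B|\ge\lfloor\sqrt k\rfloor$. Its hypothesis therefore asks for at most one qubit more than is necessary.

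For comparison, take $k=|B|=1$. In our notation, the bound of Ref.~\cite{MGE} has essentially the exponent $\frac3{32}t^2/\|\rho\|$, and its prefactor grows at least exponentially in $\sqrt n$. The exponent in~(\ref{eqLevy}) is that of the Gaussian measure with covariance $\rho$. For $\rho=\idn/n$, it is that of the unconstrained sphere.

Since $\bar f$ is computed on an ellipsoid, typical values are easy to find.

\begin{theorem}[Typical reduced density matrix]
\label{ThmReduced}
Assume the hypotheses of Theorem~\ref{ThmWindow}, \ref{ThmExact} or~\ref{ThmHaus}, and let $a$ be the corresponding prefactor. For any tensor factor $S$ of $A\otimes B$ and any $t>0$, the reduced states satisfy
\[
 \Prob\left\{\|\psi^S-\rho^S\|_1>4|S|\sqrt{\Tr\rho^2}+4t\right\}\le a\,e^{-t^2/\|\rho\|}.
\]
\end{theorem}

We always have $\Tr\rho^2\le\|\rho\|\le1/|B|$. Thus, for fixed constraints on $A$ and growing $B$, the state $\psi^A$ concentrates exponentially on $\rho^A$. The determinant principle formulated for one observable in Sec.~IV of Ref.~\cite{MGE} therefore holds for any number of observables.

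We prove Theorem~\ref{ThmSharp} in Sections~\ref{SecStat} and~\ref{SecInv}, and the other theorems in Section~\ref{SecProof}.

\section{Implications for Statistical Mechanics}
\label{SecStat}

Canonical typicality was first established for random vectors in a subspace~\cite{PSW,GLTZ}. Teufel, Tumulka and Vogel~\cite{TTV} proved a version of L\'evy's Lemma, with a rate of order $1/\|\rho\|$, for GAP measures. These measures are constructed from a given density matrix and involve no conditioning on expectation values.

The ensemble with one fixed expectation value has been studied in Refs.~\cite{BHH,Fine,MGE,RG,WWB}. Less is known for several. Shakeshaft, White and Miller~\cite{SWM} treat a completely specified subsystem state in the limit of a large environment. Vallejos et al.~\cite{Vallejos} propose the logarithm of the volume of compatible pure states as a Boltzmann entropy, and point out the lack of general results on this volume for several constraints.

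The closest mathematical work is that of Barvinok and Rudelson~\cite{BR}. They normalize a system of quadratic equations so that it holds on average, and then use a Fourier integral to prove that a solution exists. We borrow both devices. For arbitrary observables, their hypothesis requires $|B|$ to be of order $k^2$.

Our results add the following.
\begin{itemize}
\item[1.] Under the hypotheses of Theorem~\ref{ThmWindow}, the entropy $\ln\sigma(M_D)$ equals $\ln\det(n\rho)$ up to an error of $p\ln(n/\eta)$.
\item[2.] Wherever two of our theorems apply with the same $\rho$, the corresponding ensembles concentrate around the same values $\bar f$.
\item[3.] The bound~(\ref{eqLevy}) is useful when $\|\rho\|\ln a\ll1$. It says nothing if $\rho$ has a macroscopic eigenvalue, as happens for $|B|=1$ in the condensed phase of a many-body system~\cite{Fine,WWB}.
\end{itemize}

We now show that $2|B|+1$ exact constraints can produce a first-order transition.

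\begin{proof}[Proof of Theorem~\ref{ThmSharp}(b)]
Let $m=|B|$ and $A=\C\oplus\C^\ell\oplus\C^\ell$, with $d=2\ell+1$ large. Write $\psi$ as a $d\times m$ matrix with first row $u$ and two further blocks $Y_+,Y_-$. Let $w_1,\dots,w_m$ be the first $m$ rows of $Y_+$. Put $O=0\oplus\idn\oplus(-\idn)$ and
\[
 s=\|u\|^2,\qquad y_\pm=\|Y_\pm\|^2,\qquad b=\langle\psi|O|\psi\rangle=y_+-y_- .
\]
For $0<\zeta\le n^{-2}$, impose the $2m+1$ real constraints
\[
 w_ju^\dagger=\zeta\,\delta_{j1}\quad(1\le j\le m),\qquad s+2b/d=1/d .
\]

\emph{The maximizer.} The constraints are satisfied by a density matrix on $A$ that differs from $\idn/d$ in two off-diagonal entries $\zeta$. So the eigenvalues $x_i$ of $n\rho$ obey
\[
 \sum_i(x_i-1-\ln x_i)=-\ln\det(n\rho)\le-m\ln(1-d^2\zeta^2).
\]
Hence $\|n\rho-\idn\|\to0$ as $d\to\infty$, uniformly in $\zeta$.

\emph{Regularity.} At a critical point, $\psi$ is an eigenvector of a non-trivial combination
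\[
 |e_0\rangle\langle v|+|v\rangle\langle e_0|+\tau\,(d\,|e_0\rangle\langle e_0|+2O).
\]
Here $e_0$ spans the first summand of $A$, and $v$ is supported on the first $m$ coordinates of the second. By the constraints, the eigenvalue $\lambda$ satisfies $|\lambda-\tau|\le2\zeta\|v\|$. The constraints also give $u\ne0$, $b\le\frac12$ and $s\le3/d$, so $Y_-\neq0$. Therefore $\lambda=-2\tau$ and $3|\tau|\le2\zeta\|v\|$. The other two blocks give $vu=-4\tau Y_+$ and $v^\dagger Y_+=-\tau(d+2)u$, whence $\|v\|=2|\tau|\sqrt{d+2}$. Since $\zeta\le n^{-2}$, this forces $\tau=0$ and $v=0$. Thus there is no critical point.

\emph{The law of $b$.} Put $J=\ell m$. Under $\sigma$, the triple $(s,y_+,y_-)$ has the Dirichlet distribution with parameters $(m,J,J)$. Given this triple, $(w_ju^\dagger)_j$ is distributed as $\sqrt{sy_+}\,\omega$, where $\omega\in\C^m$ has density proportional to $(1-\|\omega\|^2)_+^{J-m-1}$. Under the shell measure, the density of $b$ is therefore proportional to
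\[
 g_\zeta(b)=\frac1s\left(y_+-\frac{\zeta^2}s\right)_+^{J-m-1}y_-^{J-1},
 \qquad s=\frac{1-2b}d,\quad y_\pm=\frac{1-s\pm b}2,
\]
on the interval where $s,y_\pm>0$. We have $g_\zeta(b)\le s^{-1}((1-b^2)/4)^{J-m-1}$ everywhere. For $|b|\le1/n$, we have $g_\zeta(b)\ge c\,4^{-J}$ with $c=c(m)>0$. So the event $\{|b|>0.1,\ s\ge n^{-4}\}$ has exponentially small probability, uniformly in $\zeta$.

The probability of $\{s<n^{-4}\}$ is continuous in $\zeta$ and vanishes at $\zeta=n^{-2}$. It tends to one as $\zeta\to0$ with $n$ fixed, because $g_\zeta$ increases to a function whose only non-integrable singularity is at $s=0$. Choose $\zeta$ so that this probability is $\frac12$. Then $\Prob\{b\ge0.4\}\ge\frac12$ and $\Prob\{b\le0.1\}\ge\frac13$.
\end{proof}

For $|B|\ge6$, Theorem~\ref{ThmHaus} applies to this example and gives $b\approx0$ under the Hausdorff measure, for every $\zeta$. For very small $\zeta$, the shell measure gives $b\approx\frac12$. The distinction between these two measures, which was pointed out in Ref.~\cite{MGE}, can thus be macroscopic.

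\section{Invitation: a rank obstruction}
\label{SecInv}

The larger threshold has a simpler origin: the reduced state $\psi^A$ has rank at most $|B|$.

\begin{proof}[Proof of Theorem~\ref{ThmSharp}(a)]
Let $m=|B|$ and $A=\C^{m+1}\oplus\C^\ell\oplus\C^\ell$, of dimension $d>2(m+1)$. Put $O=0\oplus\idn\oplus(-\idn)$ and $b=\langle\psi|O|\psi\rangle$. Let $X$ be the block of $\psi^A$ on $\C^{m+1}$. We impose
\begin{equation}
 X-\frac{2b}d\,{\rm diag}(1,-1,0,\dots,0)=\frac{\idn}d .
 \label{eqBlock}
\end{equation}
The real and imaginary parts of the entries give $(m+1)^2$ constraints, with observables of norm at most one. The maximally mixed state satisfies them, so $\rho=\idn/n$.

For a pure state, $X$ has rank at most $m$, so its least eigenvalue is zero. Thus~(\ref{eqBlock}) forces $b=\pm\frac12$, and both values occur. In the window, (\ref{eqBlock}) holds up to an error of norm at most $(m+1)/(4n)\le1/(2d)$. This still forces $|b|\ge\frac14$. Now exchange the first two basis vectors, and also the two copies of $\C^\ell$. This unitary preserves all three measures and reverses the sign of $b$. Hence $b\ge\frac14$ and $b\le-\frac14$ each have probability $\frac12$.

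It remains to check regularity. A combination of the observables has the form $G-\frac2d(G_{11}-G_{22})O$, with $G$ Hermitian on $\C^{m+1}$. Suppose that $\psi\in M_E$ is an eigenvector. Its eigenvalue is $\Tr G/d$. Since $\psi$ has weight on both copies of $\C^\ell$, this eigenvalue is zero, and then $GX=0$. The kernel of $X$ is one-dimensional and $\Tr G=0$, so $G=0$.
\end{proof}

The condition $k<(|B|+1)^2$ is familiar from the generalized Toeplitz--Hausdorff theorem of Au-Yeung and Poon~\cite{AP}. There it guarantees, for large $|A|$, that every point of $W$ is attained by a pure state. We need much more than one solution: a polynomial fraction of the ellipsoid must lie near the solutions. The next section shows that the same condition suffices.

\section{Proof of main theorems}
\label{SecProof}

Put $d=|A|$ and $m=|B|$. We regard vectors in $A\otimes\C^l$ as $d\times l$ matrices, with the real inner product $\Re\Tr Y^\dagger Z$. We write $\sigma$ and $\beta$ for the uniform probability measures on the unit sphere and the unit ball, and $U_\eps(X)$ for the closed $\eps$-neighborhood of $X$. A standard Gaussian matrix has independent complex Gaussian entries with $\EE|g_{ij}|^2=1$.

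The general strategy is due to Gromov~\cite{Gromov} and was used in Ref.~\cite{MGE}: a set inherits concentration from a surrounding body if it is large enough in that body. The main work is to prove largeness (Lemmas~\ref{LemLarge}--\ref{LemSmall}), and to control the shell measure near critical points (Lemma~\ref{LemFourier}).

\begin{lemma}[Rank reduction \cite{Barvinok,Pataki}]
\label{LemRank}
Suppose that a linear function attains its minimum on the set of positive semidefinite Hermitian matrices obeying $p$ real affine equations. Then some minimizer has rank $r$ with $r^2\le p$.
\end{lemma}
\begin{proof}
Take an extreme point of the set of minimizers, and let $r$ be its rank. If $r^2>p$, some non-zero Hermitian perturbation supported on its range preserves the equations. Small multiples of it can be added with either sign, which contradicts minimality or extremality.
\end{proof}

For Hermitian $d\times d$ matrices $K_1,\dots,K_k$, write $K_t=\sum_jt_jK_j$ and $Q(Z)=(\Tr Z^\dagger K_jZ)_j$. Define
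\[
 \Gamma_l:=\{Z\in\C^{d\times l}:Q(Z)=0\},\qquad \Sigma_l:=\{Z\in\Gamma_l:\|Z\|=1\}.
\]
Call $\Sigma_l$ \emph{transversal} if $K_tZ\ne0$ for all $Z\in\Sigma_l$ and $t\ne0$. It is then a submanifold of codimension $k$ in the sphere. For $X\subset\Sigma_l$, we let $v(X)$ be its volume divided by that of a great sphere of the same dimension as $\Sigma_l$.

Let $T=(n\rho)^{1/2}$. This map sends the unit ball onto $N$, and its real determinant is $\det(n\rho)$. By uniqueness, $\rho$ commutes with all unitaries on $B$, so we may regard $T$ as acting on $A$ alone.

\begin{lemma}[Normal form]
\label{LemNormal}
We have $M_D\subset N$. If $D=\{E\}$, then $M_E=T\Sigma_m$ for some traceless $K_1,\dots,K_k$. If $E$ is regular, then $\Sigma_m$ is transversal, we can take $\Tr K_iK_j=\delta_{ij}$, and the shell measure is the image under $T$ of the normalized measure $\delta(Q)\,d\sigma$.
\end{lemma}
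\begin{proof}
For $\psi\in M_D$, the derivative of $\ln\det((1-s)\rho+s|\psi\rangle\langle\psi|)$ at $s=0$ is non-positive. This says that $\psi\in N$.

If $D=\{E\}$, Lagrange's condition gives $\rho^{-1}=\lambda_0+\sum_j\lambda_j(H_j-E_j)$. Taking the trace against $\rho$ shows that $\lambda_0=n$. The matrices $K_j=T(H_j-E_j)T$ are traceless, and
\[
 \|Z\|^2=\|TZ\|^2+\frac1n\sum_j\lambda_jQ_j(Z).
\]
Thus the $k+1$ equations for $TZ\in M_E$ and those for $Z\in\Sigma_m$ are related by a constant invertible matrix. Such a change preserves the rank condition and multiplies the $\delta$-measure by a constant. The same is true of orthonormalizing the $K_j$.
\end{proof}

\begin{lemma}[Inheriting concentration]
\label{LemInherit}
Let $\mu$ be a probability measure on the unit ball of $\C^n$ with $\mu(X)\le a\,\beta(U_{4/n}(X))$ for all Borel sets $X$. Then its image under $T$ concentrates with prefactor $2e^{16}a$. Moreover, every probability measure on $N$ concentrates with prefactor $e^{4n}$.
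\end{lemma}
\begin{proof}
The function $F=f\circ T/\|T\|$ is $1$-Lipschitz. Let $\bar F$ be its $\beta$-median. Since $\beta$ is a projection of the uniform measure on $S^{2n+1}$, L\'evy's Lemma~\cite{MS} gives $\beta\{|F-\bar F|>s\}\le2e^{-ns^2}$. Put $s=t/\|T\|$, so that $ns^2=t^2/\|\rho\|$. Deviations with $s>2$ are impossible, which proves the last claim. For $s\le2$,
\[
 \mu\{|F-\bar F|>s\}\le2a\,e^{-n(s-4/n)_+^2}\le2e^{16}a\,e^{-ns^2}.\qedhere
\]
\end{proof}

The next lemma adapts the Crofton argument of Ref.~\cite{MGE} to codimension $k$.

\begin{lemma}[Measure of a neighborhood]
\label{LemCrofton}
If $\Sigma_l$ is transversal, then $v(\Sigma_l)\le2^k$. For Borel sets $X\subset\Sigma_l$ and $\eps\le1$, we have $\sigma(U_\eps(X))\ge\frac12(\eps/4)^k\,v(X)$.
\end{lemma}
\begin{proof}
By the spherical Crofton formula~\cite{Santalo}, a uniformly random great $k$-sphere meets $X$ in $2v(X)$ points on average. Almost surely it meets $\Sigma_l$ transversally, and then in at most $2^k$ antipodal pairs by B\'ezout's theorem. So it meets $X$ with probability at least $2^{-k}v(X)$. When it does, $U_\eps(X)$ contains a cap of radius $\eps$ in that sphere. Such a cap has relative measure at least $\frac12(\eps/2)^k$. Averaging over the great sphere proves the claim.
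\end{proof}

We first bound the volume when there are many columns. The convex relaxation below is that of Beck~\cite{Beck}; see Ref.~\cite{CHS} for its geometry. We combine it with the normal bundle estimate of Heintze and Karcher~\cite{HK}, with a Gaussian weight as in Ref.~\cite{Brendle}.

\begin{lemma}[Volume for a large environment]
\label{LemLarge}
Let $K_1,\dots,K_k$ be traceless and $k\le2l$. If $\Sigma_l$ is transversal, then $v(\Sigma_l)\ge e^{-k}$. In any case, $\sigma(U_\eps(\Sigma_l))\ge\frac12(\eps/4e)^k$ for $\eps\le1$.
\end{lemma}
\begin{proof}
Given $0\neq Y\in\C^{d\times l}$, minimize $\Tr X-2\Re\Tr Y^\dagger Z$ subject to
\[
 \begin{pmatrix}X&Z\\Z^\dagger&\idn_l\end{pmatrix}\ge0,\qquad \Tr XK_j=0\quad(1\le j\le k).
\]
The minimum exists because $\|Z\|^2\le\Tr X$. The block matrix is subject to $k+l^2<(l+1)^2$ equations. By Lemma~\ref{LemRank}, some minimizer has rank $l$. This means that $X=ZZ^\dagger$, so $Z\in\Gamma_l$.

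The point $(X,Z)=(\idn,0)$ is strictly feasible. Hence there is a multiplier $t$ such that our minimizer also minimizes $\Tr(\idn+K_t)X-2\Re\Tr Y^\dagger Z$ over all pairs with $X\ge ZZ^\dagger$. It follows that
\begin{equation}
 \idn+K_t\ge0,\qquad Y=Z+K_tZ .
 \label{eqCover}
\end{equation}

Suppose that $\Sigma_l$ is transversal, and put $\nu=2dl$. The normal vectors of $\Gamma_l$ at $Z\ne0$ are the vectors $V=K_tZ$. The map $(Z,V)\mapsto Z+V$ on the normal bundle has as its Jacobian the determinant of the compression of $\idn+K_t$ to the tangent space. If $\idn+K_t\ge0$, this compression is non-negative. Its real trace is at most $\nu$, because $K_t$ is traceless. By the inequality of arithmetic and geometric means, the Jacobian is then at most $(\nu/(\nu-k))^{\nu-k}\le e^k$.

By~(\ref{eqCover}), these points of the normal bundle cover all $Y\neq0$. Also $V\perp Z$. The area formula therefore gives
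\[
 1=\pi^{-\nu/2}\int e^{-\|Y\|^2}dY
 \le e^k\,\pi^{-(\nu-k)/2}\int_{\Gamma_l}e^{-\|Z\|^2}d\vol(Z)=e^k\,v(\Sigma_l).
\]
Lemma~\ref{LemCrofton} now yields the bound on neighborhoods.

In general, discard redundant matrices so that the $K_j$ are linearly independent. On the set of independent traceless tuples and unit vectors, the map $(K,Z)\mapsto Q(Z)$ is a submersion at each zero. To see this, vary $K$ if $ZZ^\dagger$ is not a multiple of $\idn$, and vary $Z$ if it is. By Sard's theorem, the tuples with transversal $\Sigma_l$ are dense. Along an approximating sequence, all limit points of the perturbed solution sets lie in $\Sigma_l$. The bound on neighborhoods passes to the limit by Fatou's lemma.
\end{proof}

To reach $m\approx\sqrt k$, we start from a solution with many columns, rotate its columns, and keep the first $m$. The rotation has to be unitary in order to preserve the Gaussian measure. We therefore need a form of rank reduction whose output is a \emph{projection}.

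We use Helly's theorem and B\'ar\'any's colorful Carath\'eodory theorem~\cite{Barany}. The latter states that if $c\in\R^k$ lies in the convex hull of each of $k+1$ sets, then it is a convex combination of one point from each set. Step 2 below is modeled on the construction of quantum codes in Ref.~\cite{KLV}.

\begin{lemma}[Balanced projections]
\label{LemProj}
Let $k<(m+1)^2$ and $L=2m(k+2m)(k+1)^3$. For any traceless Hermitian matrices $G_1,\dots,G_k$ on $\C^L$, there is an orthogonal projection $P$ of rank $m$ with $\Tr PG_j=0$ for all $j$. If the $G_j$ are linearly independent and $m\ge2\lfloor\sqrt k\rfloor$, then $P$ can be chosen to commute with no $G_t=\sum_jt_jG_j$, $t\ne0$.
\end{lemma}
\begin{proof}
Write $q(X)=(\Tr XG_j)_j$, and $q(x)=q(xx^\dagger)$ for vectors $x$. For a subspace $V$, let $W(V)$ be the compact convex set of values of $q$ on density matrices supported in $V$. Put $R=(k+2m)(k+1)^2$ and $r=\lfloor\sqrt k\rfloor\le m$.

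\emph{Step 1. There is a point $c$ such that $-(2m-1)c\in W(\C^L)$, and $c\in W(V)$ for every $V$ of codimension at most $R$.}

By Helly's theorem, it suffices to treat $k+1$ subspaces at a time. Their intersection contains a subspace of codimension $(k+1)R=L/2m$. Let $\Pi$ be the projection onto it. Then $c=q(\Pi)/\Tr\Pi$ lies in all $k+1$ sets $W(V)$. Since $q(\idn)=0$, we also have $q(\idn-\Pi)/\Tr(\idn-\Pi)=-(2m-1)c$.

\emph{Step 2. Every subspace $V$ of codimension at most $2m(k+1)^2$ contains a unit vector $y$ with $q(y)=c$.}

Successively choose sets $F_0,\dots,F_k\subset V$, each of at most $k+1$ unit vectors, with $c$ in the convex hull of $q(F_i)$. Require $F_i$ to be orthogonal to $f,G_1f,\dots,G_kf$ for every $f$ in an earlier set. This removes at most $k(k+1)^2$ further dimensions, so Step 1 and Carath\'eodory's theorem make the choice possible. By B\'ar\'any's theorem, $c$ is a convex combination $\sum_ip_i\,q(f_i)$ with $f_i\in F_i$. Take $y=\sum_i\sqrt{p_i}f_i$. All cross terms vanish.

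\emph{Step 3. A matrix of small trace.}

Put $G_j'=G_j-c_j\idn$ and $q'(X)=q(X)-c\Tr X$. By Step 1, $q'$ takes the value $-2mc$ on a density matrix. Halve this matrix, and then minimize the trace with $q'$ fixed. Lemma~\ref{LemRank} gives $X\ge0$ with
\begin{equation}
 {\rm rank}\,X\le m,\qquad \Tr X<1,\qquad q'(X)=-mc .
 \label{eqX}
\end{equation}

Under the additional hypotheses, we can also arrange that $G_t'X\ne0$ for all $t\neq0$. Indeed, $0$ is then an interior point of $W(\C^L)$. The convex set $W(\C^L)-c$ contains $-2mc$ and has $-c$ in its interior, so $-\frac32mc$ is an interior point too. By Lemma~\ref{LemRank}, every value near $-mc$ is thus taken by $q'$ on a positive semidefinite matrix of rank at most $r$ and trace at most $\frac23$.

In particular, the image of the map $Z\mapsto q'(ZZ^\dagger)$ on $\C^{L\times r}$ has non-empty interior. By Sard's theorem, this map has a regular point $Z$, meaning that $G'_tZ\ne0$ for $t\ne0$. For small $\tau>0$, choose $X_\tau\ge0$ of rank at most $r$ and trace at most $\frac23$ with $q'(X_\tau)=-mc-\tau q'(ZZ^\dagger)$. Then $X=\tau ZZ^\dagger+X_\tau$ satisfies~(\ref{eqX}). Its range contains that of $Z$, as required.

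\emph{Step 4. Completion to a projection.}

Write $X=\sum_{i=1}^mx_ix_i^\dagger$ with orthogonal vectors $x_i$, some possibly zero. By Step 2, we can successively choose unit vectors $y_1,\dots,y_m$ with $q'(y_i)=0$, where $y_i$ is orthogonal to all $w$, $G_jw$ and $G_jG_{j'}w$ with $w\in\{x_1,\dots,x_m,y_1,\dots,y_{i-1}\}$. The vectors
\[
 z_i=x_i+\sqrt{1-\|x_i\|^2}\;y_i
\]
are orthonormal. The projection $P$ onto their span has $q'(P)=q'(X)=-mc$, that is, $q(P)=0$.

Suppose that $G_t$ commutes with $P$. Then $G_t'z_i$ lies in the span of $z_1,\dots,z_m$. It is also orthogonal to $y_1,\dots,y_m$. Since all $\|x_j\|<1$, it must vanish. As $G'_tx_i\perp G'_ty_i$, we get $G'_tx_i=0$ for all $i$. Under the additional hypotheses, this implies $t=0$.
\end{proof}

\begin{lemma}[Volume for a small environment]
\label{LemSmall}
Let $K_1,\dots,K_k$ be traceless and $k<(m+1)^2$.
\begin{itemize}
\item[(i)] There is a number $p_0(k)$, bounded by a polynomial in $k$, such that $\sigma(U_\eps(\Sigma_m))\ge\eps^{p_0}$ whenever $n\ge p_0$ and $\eps\le1/n$.
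\item[(ii)] If $\Sigma_m$ is non-empty and transversal, and $m\ge2\lfloor\sqrt k\rfloor$ or $k\le2m$, then $v(\Sigma_m)\ge c(k)\,n^{-k}$ with $c(k)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $k\le2m$, both claims follow from Lemma~\ref{LemLarge}. So let $m<k/2$. Then the number $L$ of Lemma~\ref{LemProj} is bounded by a polynomial in $k$.

Let $P_0$ project onto the first $m$ coordinates of $\C^L$. For a traceless tuple $G$, consider the unitaries $U$ with $\Tr(UP_0U^\dagger G_j)=0$ for all $j$. Take the Haar measure of the $\eps$-neighborhood of this set in operator norm, and let $w(\eps)$ be its infimum over $G$.

By Lemma~\ref{LemProj}, the set is never empty. The unitary group is covered by at most $(3/\eps)^{2L^2}$ balls of radius $\eps\le1$ centered in it. Hence
\begin{equation}
 w(\eps)\ge(\eps/3)^{2L^2}.
 \label{eqW1}
\end{equation}
If $m\ge2\lfloor\sqrt k\rfloor$, we even have
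\begin{equation}
 w(\eps)\ge c'(k)\,\eps^k\qquad(\eps\le1).
 \label{eqW2}
\end{equation}
To see this, we may assume that the $G_j$ are orthonormal, since enlarging their span only shrinks the set. By Lemma~\ref{LemProj}, the map $U\mapsto(\Tr UP_0U^\dagger G_j)_j$ has a zero at which it is a submersion. The implicit function theorem gives the bound uniformly for all nearby tuples. The orthonormal tuples form a compact set, so~(\ref{eqW2}) follows.

Let $\gamma_l(\eps)$ be the standard Gaussian measure of $U_\eps(\Gamma_l)$, and put $\Lambda=4\sqrt{dL}$. We claim that
\begin{equation}
 \gamma_m(\Lambda\eps)\,\gamma_{L-m}(\Lambda\eps)\ge\tfrac14(\eps/4e)^k\,w(\eps)\qquad(\eps\le1).
 \label{eqSplit}
\end{equation}
Let $Y\in\C^{d\times L}$ be standard Gaussian, and let $U$ be an independent Haar unitary. The norm and the direction of $Y$ are independent. By Lemma~\ref{LemLarge}, with probability at least $\frac14(\eps/4e)^k$, we have $\|Y\|\le\Lambda/2$ and $Y/\|Y\|$ is within $\eps$ of some $Y_0\in\Sigma_L$.

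The matrices $Y_0^\dagger K_jY_0$ are traceless. With conditional probability at least $w(\eps)$, the unitary $U$ is therefore within $\eps$ of some $U_0$ such that the first $m$ columns of $Y_0U_0$ form a point of $\Gamma_m$. Since $Q$ is additive over columns, the other columns form a point of $\Gamma_{L-m}$. Hence $YU$ is within $\Lambda\eps$ of the cone $\Gamma_m\times\Gamma_{L-m}$. But $YU$ is standard Gaussian, so its two blocks are independent. This proves~(\ref{eqSplit}).

(i) Put $p_1=k+2L^2$, and let $n\ge5p_1$ and $\eps\le1/n$. Then $\Lambda\le4n$, and~(\ref{eqW1}) and~(\ref{eqSplit}) give
\[
 \gamma_m(\eps^2)\ge\tfrac14\left(\eps^2/4e\Lambda\right)^{p_1}\ge\eps^{4p_1}.
\]
If $g\in U_{\eps^2}(\Gamma_m)$ and $\|g\|>2\eps$, then $g/\|g\|\in U_\eps(\Sigma_m)$. Moreover, $\Prob\{\|g\|\le2\eps\}\le(2\eps)^{2n}/n!\le\eps^{10p_1}$. Thus $\sigma(U_\eps(\Sigma_m))\ge\eps^{5p_1}$. Taking the maximum over $m<k/2$ gives $p_0(k)$.

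(ii) The set $\Sigma_{L-m}$ is transversal as well. Otherwise, some density matrix supported in $\ker K_t$, $t\neq0$, would satisfy all constraints. On that subspace, the constraints and the normalization amount to at most $k$ equations. Lemma~\ref{LemRank} would then give a point $Z\in\Sigma_m$ with $K_tZ=0$.

For non-empty transversal $\Sigma_l$, the ratio $\gamma_l(\eps)/\eps^k$ tends to $v(\Sigma_l)$ times a constant depending only on $k$, as $\eps\to0$. This follows by integrating the tube asymptotics on the sphere over the radius. The integration is justified by dominated convergence, since $2dl>k$. Now insert~(\ref{eqW2}) into~(\ref{eqSplit}), divide by $\eps^{2k}$, and let $\eps\to0$. We obtain $v(\Sigma_m)\,v(\Sigma_{L-m})\,\Lambda^{2k}\ge c''(k)$. Since $v(\Sigma_{L-m})\le2^k$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmWindow}]
Let $\hat M=\{r\psi:0\le r\le1,\ \psi\in M_D\}$. By Lemma~\ref{LemNormal}, $\hat M\subset N$, so
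\[
 \theta:=\frac{\vol\hat M}{\vol N}=\frac{\sigma(M_D)}{\det(n\rho)}\le1 .
\]
To bound $\theta$ from below, put $E'=(1-\frac1n)h(\rho)+\frac1nE$. By convexity, $D$ contains $E'+[-\eta/n,\eta/n]^k$. Let $\rho'$, $T'$ and $\Sigma'_m$ belong to the exact value $E'$. This value is attained by a density matrix that dominates $(1-\frac1n)\rho$. Hence $\det\rho'\ge\frac14\det\rho$.

Let $\eps=\eta/(4n^{3/2})$, and let $Z$ be a unit vector in $U_\eps(\Sigma'_m)$. Since $\|T'\|\le\sqrt n$, the vector $T'Z$ is within $\eta/4n$ of $M_{E'}$. Its normalization is within $\eta/2n$ of $M_{E'}$, and so lies in $M_D$. Therefore $rT'Z\in\hat M$ for $0\le r\le(1+\frac1{4n})^{-1}$. By Lemma~\ref{LemSmall}(i),
\[
 \theta\ge\tfrac14\left(1+\tfrac1{4n}\right)^{-2n}\sigma(U_\eps(\Sigma'_m))\ge\tfrac18\eps^{p_0}.
\]

Finally, let $\mu$ be the law of $T^{-1}\psi$ under the window measure, and let $X\subset T^{-1}M_D$. The set $\{rZ:Z\in X,\ 0\le r\le1\}$ has $\beta$-measure $\theta\mu(X)$. At least half of this comes from $r\ge1-\frac1n$. Thus $\mu(X)\le2\theta^{-1}\beta(U_{1/n}(X))$, and Lemma~\ref{LemInherit} applies. Both claims follow, with $p$ a suitable constant multiple of $p_0$.
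\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmHaus}]
On a subspace with orthonormal normals $\nu_0,\dots,\nu_k$, the map $T$ multiplies volumes by $\det(n\rho)\,\|T^{-1}\nu_0\wedge\dots\wedge T^{-1}\nu_k\|$. As the subspace varies, this changes by a factor of at most $\kappa^{(k+1)/2}$. By Lemma~\ref{LemCrofton}, the law $\mu$ of $T^{-1}\psi$ therefore satisfies, for $X\subset\Sigma_m$,
\[
 \mu(X)\le\kappa^{(k+1)/2}\frac{v(X)}{v(\Sigma_m)}
 \le\frac{2(4n)^k\kappa^{(k+1)/2}}{v(\Sigma_m)}\,\sigma(U_{1/n}(X)).
\]
Now use $\sigma(U_{1/n}(X))\le2\beta(U_{2/n}(X))$, Lemma~\ref{LemSmall}(ii) and Lemma~\ref{LemInherit}.
\end{proof}

The shell measure needs a further argument, because its density with respect to the volume can be arbitrarily large. Let $\Sigma_m$ be transversal and $n>k$. Let $\delta_\eta$ be the centered Gaussian density on $\R^k$ with covariance $\eta^2\idn$. As $\eta\to0$, the measures $\delta_\eta(Q)\,d\sigma$ converge weakly to a finite measure $\omega$ on $\Sigma_m$, the unnormalized shell measure.

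For a standard Gaussian $g\in\C^{d\times m}$, the characteristic function of $Q(g)$ is
\[
 \varphi(t)=\det(\idn-iK_t)^{-m}.
\]
At $k=2m$, the integral of $|\varphi|$ has no bound in terms of $n$ and $k$ alone. However, $\varphi$ has almost constant phase wherever it decays too slowly. A large integral therefore forces a large normalization constant, and the two cancel.

\begin{lemma}[A Fourier estimate]
\label{LemFourier}
Let $K_1,\dots,K_k$ be traceless and orthonormal, let $\Sigma_m$ be transversal, and suppose that $k\le2m$ and $k<n$. Then
\[
 I:=(2\pi)^{-k}\int_{\R^k}|\varphi(t)|\,dt\le2\,\omega(\Sigma_m)+6n^{k+1}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\xi\in\R^k$. Order the eigenvalues of $K_\xi$ so that $|\lambda_1|\ge|\lambda_2|\ge\dots$, with $\lambda_3=0$ if $d=2$. Since $\sum\lambda_i^2=1$ and $\sum\lambda_i=0$, we have $|\lambda_1\lambda_2|\ge d^{-2}$ and $|\lambda_1+\lambda_2|\le d|\lambda_3|$. The function $\arctan$ is odd and $1$-Lipschitz. So the phase of $\varphi(r\xi)$ satisfies
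\[
 \Big|m\sum_i\arctan(r\lambda_i)\Big|\le2nr|\lambda_3| .
\]
Put $r_\xi=1/(2n|\lambda_3|)\in(0,\infty]$. For $r\le r_\xi$, it follows that $\Re\varphi(r\xi)\ge\frac12|\varphi(r\xi)|$.

If $\lambda_3\neq0$, we keep three factors of $|\varphi(r\xi)|=\prod_i(1+r^2\lambda_i^2)^{-m/2}$. Using $m\ge k/2$ and $m\ge1$, we get
\[
 |\varphi(r\xi)|\le\frac{(r^2|\lambda_1\lambda_2|)^{-k/2}}{r|\lambda_3|},
 \qquad\mbox{so that}\qquad
 \int_{r_\xi}^\infty|\varphi(r\xi)|\,r^{k-1}dr\le2n\,d^k .
\]
The sphere $S^{k-1}$ has area at most $(2\pi)^k$. Hence the region $r>r_\xi$ contributes at most $2n^{k+1}$ to $I$. Fourier inversion now yields
\[
 (2\pi)^{-k}\int|\varphi(t)|\,e^{-\eta^2\|t\|^2/2}dt\le2\,\EE\,\delta_\eta(Q(g))+6n^{k+1}.
\]
By homogeneity and dominated convergence, $\EE\,\delta_\eta(Q(g))\to\omega(\Sigma_m)\,\EE\|g\|^{-2k}$ as $\eta\to0$. The last expectation equals $(n-k-1)!/(n-1)!\le1$.
\end{proof}

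\begin{proof}[Proof of Theorem~\ref{ThmExact}]
If $n\le k$, the last claim of Lemma~\ref{LemInherit} suffices. Otherwise, use the orthonormal form of Lemma~\ref{LemNormal}. The Jacobian of $Q$ on the sphere is at most $2^k$, and $\vol S^{j-1}/\vol S^j\ge1/\pi$ for all $j\ge1$. The coarea formula and Lemma~\ref{LemLarge} thus give $\omega(\Sigma_m)\ge(2\pi e)^{-k}$. By Lemma~\ref{LemFourier},
\begin{equation}
 I\le8(2\pi e)^kn^{k+1}\,\omega(\Sigma_m).
 \label{eqI}
\end{equation}

For a scalar standard Gaussian $g_1$, any $y\in\C$ and any real $\lambda$,
\[
 \big|\EE\,e^{i\lambda|y+g_1|^2}\big|=|1-i\lambda|^{-1}e^{-\lambda^2|y|^2/(1+\lambda^2)}\le|1-i\lambda|^{-1}.
\]
Diagonalizing $K_t$, we see that the characteristic function of $Q(Y+\tau g)$ is bounded in modulus by $|\varphi(\tau^2t)|$. Hence
\begin{equation}
 \EE\,\delta_\eta(Q(Y+\tau g))\le\tau^{-2k}I\qquad\mbox{for all }Y\mbox{ and all }\eta,\tau>0 .
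 \label{eqShift}
\end{equation}

Take $\tau=1/(2n^{3/2})$, so that $\|\tau g\|\le1/n$ with probability at least $\frac12$. For a Borel set $X\subset\Sigma_m$, Fubini's theorem and~(\ref{eqShift}) give
\[
 \int_{U_{1/n}(X)}\delta_\eta(Q(Z))\,dZ
 \le2\int_{U_{2/n}(X)}\EE\,\delta_\eta(Q(Y+\tau g))\,dY
 \le2(4n^3)^kI\,\vol U_{2/n}(X).
\]
Divide by the volume of the unit ball. The domain on the left contains all $rZ$ with $1-\frac1{2n}\le r\le1$ and $Z$ in the open $\frac1{2n}$-neighborhood of $X$ in the sphere. In polar coordinates, the lower limit of the left side as $\eta\to0$ is therefore at least $\frac12\omega(X)$.

On the right, scaling by $(1+2/n)^{-1}$ maps $U_{2/n}(X)$ into the intersection of $U_{4/n}(X)$ with the ball. It reduces the volume by a factor of at most $e^4$. Thus
\[
 \omega(X)\le4e^4(4n^3)^kI\,\beta(U_{4/n}(X)).
\]
Divide by $\omega(\Sigma_m)$, and apply~(\ref{eqI}) and Lemma~\ref{LemInherit}.
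\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmReduced}]
Let $\psi$ be uniform in $N$. The second and fourth moments of the ball give $\EE|\psi\rangle\langle\psi|=\frac n{n+1}\rho$ and
\[
 {\rm Var}\,\langle\psi|O|\psi\rangle\le\Tr(\rho O\rho O)\le\Tr(\rho^2O^2)
\]
for Hermitian $O$. Sum this over an orthonormal basis $O_\alpha$ of the observables on $S$, for which $\sum_\alpha O_\alpha^2=|S|\idn$. Since $\|\cdot\|_1\le\sqrt{|S|}\,\|\cdot\|_2$, we obtain
\[
 \EE\|\psi^S-\rho^S\|_1\le|S|\sqrt{\Tr\rho^2}+\frac1{n+1}\le2|S|\sqrt{\Tr\rho^2}.
\]
The function $f(\psi)=\frac14\min\{2,\|\psi^S-\rho^S\|_1\}$ is constant for $\|\psi\|\ge\sqrt3$ and is $1$-Lipschitz on $\C^n$. By Markov's inequality, $\bar f\le|S|\sqrt{\Tr\rho^2}$. The truncation has no effect on unit vectors, so~(\ref{eqLevy}) gives the claim.
\end{proof}

\section{Conclusions}

We have found how many expectation values can be prescribed before L\'evy's Lemma, with a polynomial prefactor, can fail. The answer is $|B|^2+2|B|$ at inverse polynomial accuracy, and $2|B|$ for exact conditioning on regular values. The first limit comes from the rank of the reduced state. The second comes from critical points, near which an exponentially unlikely phase can acquire unbounded weight. Up to these limits, Lipschitz functions concentrate around their values on a single ellipsoid, which is found by a convex program.

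Two questions remain open. The threshold for the Hausdorff measure is determined here only up to a factor of two in $|B|$. For $|B|=1$, the undecided case is that of three observables. We also do not know whether the dependence on $n$ can be removed from the prefactor in Theorem~\ref{ThmExact} throughout the range $k\le2|B|$.

\end{document}
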